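# Out-of-Distribution Generalization of Nonlinear In-Context Learners: A Convex Hull Perspective

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Experiments disagree on whether in-context learning (ICL) can solve tasks unlike those seen in pre-training [3–5]. Kwon et al. [1, 2] proposed a geometric answer: a model pre-trained on $K$ task subspaces of dimension $r$ generalizes out of distribution (OOD) to their span. They proved this for one layer of linear attention, observed it for GPT-2, and left multi-layer nonlinear models open.

Two obstacles stand in the way. First, their predictor is linear in the labels, and every such predictor needs a prompt of length comparable to $Kr$, the dimension of the span. This mechanism therefore cannot operate when pre-training covers more task directions than a prompt has examples. Second, the Bayes-optimal predictor needs only about $r+\log K$ examples, but it achieves this by selecting one subspace, and so it fails between the subspaces. Short prompts and OOD generalization appear to exclude each other.

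This work shows that they are compatible, because convexity can replace linearity. We study learners whose forward pass solves a convex program with a learned loss and an arbitrary learned regularizer. They include a looped Transformer with softmax attention, a nonlinear MLP and tied weights, at every setting of its weights. We prove that **the set of tasks such a learner solves is approximately convex**: excess risk $\delta^2$ on a set of tasks forces excess risk $O(\delta)$ on its convex hull, up to a term that vanishes with the prompt length. The bound does not involve the dimension, the number of tasks, the width or the training algorithm, and its dependence on $\delta$ is optimal.

As a consequence, every such model with vanishing excess pre-training loss generalizes to the span of a union of subspaces. Every near-optimal one solves unseen mixtures of tasks from about $r+\log K$ examples, an exponential improvement in $K$ over all label-linear predictors.

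## 2 Problem Setup and Theoretical Results

**Problem Setup.** A prompt for a task $w\in\mathbb R^d$ consists of $n\ge 3$ independent examples

$$y_i=w^\top x_i+\sigma\xi_i,\qquad x_i\sim\mathcal N(0,I_d),\quad \xi_i\sim\mathcal N(0,1),\quad\sigma>0, \tag{1}$$

which we stack as $y=Xw+\sigma\xi$. The learner forms an estimate $\widehat w$ and predicts $\widehat w^\top x_{n+1}$ at a fresh query. Given the prompt, its test risk is $\sigma^2+\|\widehat w-w\|^2$. We write $\mathcal E(w)=\mathbb E\|\widehat w-w\|^2$. For a pre-training distribution $\pi$, the usual squared pre-training loss is $\sigma^2+\mathcal E_\pi$, where $\mathcal E_\pi=\mathbb E_{w\sim\pi}\mathcal E(w)$.

**Definition 1** (Convex Learner). A convex learner with parameter $\beta\ge0$ outputs

$$\widehat w=\arg\min_{v\in V}\ L(y-Xv)+R(v). \tag{2}$$

Here $V\subset\mathbb R^d$ is nonempty, closed and convex, and $R$ is continuous and strongly convex on $V$, with any modulus. The loss $L:\mathbb R^n\to\mathbb R$ is convex and differentiable. With $\Pi=I_n-\mathbf 1\mathbf 1^\top/n$, it satisfies for all $z$

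$$\langle\nabla L(z),z\rangle\ge e^{-2\beta\|z\|_\infty}\|\nabla L(z)\|\,\|\Pi z\|,\qquad z_i\,\partial_iL(z)\ge0\ \text{ whenever }|z_i|=\|z\|_\infty. \tag{3}$$

The triple $(V,L,R)$ may depend on pre-training in any way, but not on the prompt. Linear attention gives $\beta=0$. For softmax attention, $\beta$ bounds the inverse temperatures of the heads (Appendix A).

**Main Results.** Define

$$\kappa_n=12\,e^{44\beta\sigma\sqrt{\log n}}\left(\frac{\log n}{n}\right)^{1/4},$$

which is $n^{-1/4+o(1)}$ for fixed $\beta\sigma$.

**Theorem 1** (Test Risk on the Convex Hull). *Consider any convex learner and any set of tasks $\mathcal T\subset\mathbb R^d$ with $\mathcal E(w')\le\delta^2$ for all $w'\in\mathcal T$. Let the test task $w$ be within distance $\gamma$ of a point of $\operatorname{conv}\mathcal T$. Let $D\ge\sigma$ satisfy $\|w'-w\|\le D$ for all $w'\in\mathcal T$, and set*

$$\rho^2=30D(\delta+\sigma\kappa_n)+100\gamma^2. \tag{4}$$

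*If $\rho\le\sigma$, then with probability at least $1-n^{-2}$ over a prompt for $w$, we have $\|\widehat w-w\|^2\le\rho^2$.*

The theorem is a property of the whole model class. It does not require the weights to be optimal, it allows $d\gg n$, and it covers learners that fit the label noise almost exactly. The test task may be far from every training task. Its consequences are developed in Appendix B, and all proofs are in Appendix F.

# Appendix

**Contents.** A Background: Looped Transformer with Tied Weights. B Main Results. C Discussion. D Related Work. E Additional Results. F Deferred Proofs.

Throughout, $c$ and $C$ are positive universal constants, and $C_\sigma$ depends only on $\sigma$.

## A Background: Looped Transformer with Tied Weights

We embed each input as $Ex_i\in\mathbb R^{d'}$. A task token $q\in\mathbb R^{d'}$ attends to the context with query $(-q,1)$, keys $(Ex_i,y_i)$ and values $Ex_i$. The scores are $z=y-XE^\top q$, and the attention output is

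$$\mathrm{Attn}(q)=EX^\top\Big[\frac{c_0}{n}z+\sum_{k=1}^H\frac{c_k}{\beta_k}\Big(\mathrm{softmax}(\beta_kz)-\frac{\mathbf 1}{n}\Big)\Big],\qquad c_0,\dots,c_H\ge0,\quad 0<|\beta_k|\le\beta.$$

This is one linear head together with $H$ softmax heads whose values are centered.

The MLP has tied input and output matrices: $\mathrm{MLP}(q)=W^\top\varphi(Wq+b)$. Its activation is $\varphi=\nabla\Phi$ for a convex differentiable $\Phi$. Examples are ReLU, tanh, softmax and blockwise RMS normalization. One block performs the update

$$q\leftarrow q+\eta\big[\mathrm{Attn}(q)-\mathrm{MLP}(q)-\mu q\big],\qquad \eta,\mu>0. \tag{5}$$

As in deep equilibrium models [14], the output is read from a fixed point $q^\star$, and the prediction is $\langle q^\star,Ex_{n+1}\rangle$. Thus $\widehat w=E^\top q^\star$. The weights $E,W,b$ and their dimensions are unrestricted. One step of (5) from $q=0$, using only the linear head, gives the preconditioned gradient step analyzed in [1].

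**Lemma 1** (The Looped Model Is a Convex Learner). *For all weights, (5) has a unique fixed point, and the resulting $\widehat w$ is the output of a convex learner with parameter $\beta$.*

## B Main Results

Let $U_1,\dots,U_K\in\mathbb R^{d\times r}$ have orthonormal columns. We use the exactly low-rank version of the prior in [1], scaled to keep the signal-to-noise ratio fixed:

$$\pi=\frac1K\sum_{k=1}^K\mathcal N\big(0,\ U_kU_k^\top/r\big). \tag{6}$$

A test task combines these subspaces with coefficients $\alpha\in\mathbb R^K$:

$$w=\sum_{k=1}^K\alpha_kU_{\tau(k)}z_k. \tag{7}$$

Here the $z_k\sim\mathcal N(0,I_r/r)$ are independent, and $\tau$ is an independent uniform permutation of $[K]$.

### B.1 Label-Linear Models Need Long Prompts, and the Bayes Predictor Fails Between Subspaces

We first record the two obstacles. Both are known in substance [5, 6, 17].

**Proposition 1** (Two Obstacles). *Suppose the subspaces are mutually orthogonal.*

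*(i) Any predictor that is affine in the labels, with arbitrary dependence on the inputs, has excess risk at least $1-n/(Kr)$ under (6) and at least $(1-n/(Kr))\|\alpha\|^2$ under (7).*

*(ii) Let $K=2$ and $w=w_1+w_2\neq0$, with $w_k$ in the $k$-th subspace. The Bayes-optimal predictor for (6) satisfies $\liminf_{n\to\infty}\mathcal E(w)\ge\|w_1\|^2\|w_2\|^2/\|w\|^2$.*

By (i), label-linear models do essentially no better than predicting zero when $n\ll Kr$. By (ii), low pre-training loss cannot imply OOD generalization without some restriction on the model.

### B.2 Convex Learners Generalize to the Convex Hull of Their Training Tasks

We sketch why Theorem 1 holds. With the squared loss and an infinite prompt, $w\mapsto\widehat w$ is a proximal map. It is nonexpansive, so its fixed points form a convex set. When $n\ll d$, this argument controls only the fitted values on the prompt, and says nothing about a fresh query.

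We therefore use a Gaussian comparison to place the programs for all tasks on one probability space. There, each loss becomes the same convex function of two quantities: the root risk $\sqrt{\sigma^2+\|v-w\|^2}$ and a linear form in $v$. Take a point $v$ at distance $\rho$ from the test task. The argument has two steps.

1. Move each training solution slightly toward $v$. Its root risk changes only to second order, so its optimality forces its objective value to be at most the test objective at $v$.
2. Move $v$ halfway toward the average of the training solutions. By the first step, this strictly lowers the test objective.

Hence no point at distance $\rho$ is optimal for the test task.

Pre-training controls only the average of $\mathcal E$. The next result needs nothing more.

**Theorem 2** (Transfer from the Pre-Training Loss). *Consider any convex learner and any distribution $\pi$. Let $w$ be a random test task for which some random vector $w'$ satisfies*

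$$\mathbb E[w'\mid w]=w\qquad\text{and}\qquad\operatorname{law}(w')\le B\pi. \tag{8}$$

*For $M\ge\sigma$ and $p\in(0,1)$, let $T_M=\mathbb E_{w'\sim\pi}\big[\|w'\|\mathbf 1\{\|w'\|>M\}\big]$ and*

$$\rho^2=C\Big[M^{6/5}(B\mathcal E_\pi/p)^{2/5}+\sigma M\kappa_n+(BT_M/p)^2\Big].$$

*If $\rho\le\sigma$, then $\|\widehat w-w\|^2\le\rho^2$ with probability at least $1-p-n^{-2}$.*

The usual bounded density ratio assumption is the case $w'=w$. Condition (8) asks only that the test task be an average of such tasks, so its law may be singular with respect to $\pi$.

**Corollary 1** (Generalization to the Span). *Fix $d,\pi,\sigma,\beta$. Take any sequence of convex learners with $\mathcal E_\pi\to0$ as $n\to\infty$. Then $\widehat w\to w$ in probability for every $w$ in the closed convex hull of the support of $\pi$. For (6), this set is the entire span of the subspaces.*

This proves the span hypothesis of [1] for the nonlinear model (5). It needs neither orthogonal subspaces nor a formula for the optimal weights.

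### B.3 Prompts of Length About $r+\log K$ Suffice

**Theorem 3** (Test Risk with Short Prompts). *Suppose $\|U_k^\top U_l\|_{\rm op}\le1/2$ for $k\ne l$. Let $\ell=r+\log(Kn)$, and assume $n\ge C\ell$.*

*(i) Some weights of (5), with $d'=Kr$, have $\mathcal E_\pi\le C_\sigma\ell/n$ under (6).*

*(ii) Consider any convex learner with $\mathcal E_\pi\le A\ell/n$, where $A\ge1$. Let $w$ follow (7) with $\|\alpha\|_1\le1$, and let $p\in(0,1)$. With probability at least $1-p-n^{-2}$,*

$$\|\widehat w-w\|^2\le C_\sigma\Big[\Big(\frac{A\,\ell\log^2n}{p\,n}\Big)^{2/5}+\kappa_n\sqrt{\log n}\Big],$$

*provided the right side is at most $\sigma^2$. This remains true for any dependence among the $z_k$.*

For fixed $A,\sigma,\beta$, the error vanishes whenever $n\gg(r+\log K)\log^2n$. In particular, the span may have dimension exponential in a power of $n$.

The test tasks of [1] have equal $z_k$ and $\|\alpha\|_2=1$, so $a=\|\alpha\|_1$ may exceed one. To cover them at this prompt length, divide the labels by $a$, add independent $\mathcal N(0,\sigma^2(1-a^{-2}))$ noise, and multiply the prediction by $a$. The learner then sees an exact prompt for $w/a$, and the bound grows by a factor $a^2$. For two subspaces, $a=\sqrt2$ works for every principal angle.

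Finally, the square root in Theorem 1 cannot be avoided.

**Proposition 2** (Sharpness). *Fix $a\in(1/2,1)$. Let $\sigma=1$, $d=\lceil e^{n^a}\rceil$ and $\mathcal T=\{\pm e_1,\dots,\pm e_d\}$, with $n$ large. Some convex learner with $\beta=0$ has $\mathcal E\le\delta^2=Cn^{a-1}$ on $\mathcal T$. Yet for every estimator, some $w\in\operatorname{conv}\mathcal T$ has $\|\widehat w-w\|^2\ge c\delta$ with probability at least $1/2$.*

Here $\kappa_n=o(\delta)$ for fixed $\beta$. So every convex learner that reaches this risk on $\mathcal T$ is minimax rate optimal on $\operatorname{conv}\mathcal T$, without having seen a mixture of tasks.

## C Discussion

We showed that a learner that solves a convex program in context inherits accuracy on the convex hull of its training tasks. For long prompts and Gaussian subspaces, this recovers the span. Unlike linearity, convexity is compatible with adapting to the few subspaces that a prompt uses. No guarantee outside the closed convex hull holds for the whole class, since $V$ may equal that hull.

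The results have limitations. Model (5) ties its weights, keeps the context tokens fixed and is evaluated at equilibrium, so it does not include GPT-2. Proposition 1(ii) shows that some restriction is necessary under the usual loss. We do not prove that gradient descent finds weights of low loss. Training and test prompts share their length and noise level. We do not claim that the constants, the rate $\kappa_n$ or the exponent $2/5$ are optimal, and we report no experiments.

## D Related Work

**OOD Generalization of ICL.** The closest works are [1, 2], from which we take the data model and the span hypothesis. Other guarantees concern one-layer linear attention [7], looped linear attention [8] and one-layer softmax models [9, 10]. Kalavasis et al. [11] prove transfer inequalities for low-degree polynomials without a bounded density ratio. On the negative side, [4–6] find that ICL tends to select among pre-training tasks. To our knowledge, no earlier result derives generalization between task subspaces from the pre-training loss alone when the prompt is much shorter than the dimension of the span.

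**Transformers That Optimize In Context.** Bai et al. [12] construct Transformers that run ridge regression and the Lasso, and Raj and Reddy [13] show that depth helps for non-Gaussian priors. Reading tied attention and MLP blocks as gradients of an energy comes from [15, 16]. Our contribution is an OOD guarantee that holds at all weights.

**Convex Hulls in Estimation.** That linear estimators cannot distinguish a class from its convex hull is a classical source of lower bounds; see [17]. Approximate fixed points of nonexpansive maps are approximately convex [18], which motivated our statement. The rate in Proposition 2 is the known rate of convex aggregation and of $\ell_1$-constrained regression [19–21], where the estimator is built from a known hull. Theorem 1 instead applies to an unknown regularizer, given only its risk on the original tasks. The convex Gaussian min-max theorem [22, 23] has been used to compute the risk of convex estimators [24] and to bound what they can achieve [25]. We use it to compare one estimator across different tasks.

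## E Additional Results

### E.1 Beyond Linear Function Classes

Let the inputs be i.i.d. from any distribution on any space, and let $y_i=f(x_i)+\sigma\xi_i$. Let $\phi$ be any learned feature map into $\mathbb R^{d'}$, and write $h_q=\langle q,\phi(\cdot)\rangle$. Let $V$ be a nonempty closed convex set of states for which $|h_q|\le D$, and let $R$ be as in Definition 1. The learner returns $\widehat f=h_{\widehat q}$, where

$$\widehat q=\arg\min_{q\in V}\ \frac1{2n}\sum_i(y_i-h_q(x_i))^2+R(q).$$

In this setting we measure the training error at the context inputs:

$$\mathcal E_{\rm in}(f)=\mathbb E\,\frac1n\sum_i\big(\widehat f(x_i)-f(x_i)\big)^2.$$

This is the excess loss on a query that repeats a random context input with fresh noise. The conclusion concerns a fresh input $x$.

**Theorem 4** (Arbitrary Function Classes). *Let $\nu$ be a distribution over tasks bounded by $D$. Set $f=\mathbb E_{f'\sim\nu}f'$ and $\delta^2=\mathbb E_{f'\sim\nu}\mathcal E_{\rm in}(f')$. On a prompt for $f$,*

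$$\mathbb E\big|\widehat f(x)-f(x)\big|\le C\big(\sqrt{D\delta}+D\delta/\sigma\big).$$

For example, a learner that is accurate on single bounded neurons of either sign is also accurate on two-layer networks built from them. The networks may have any width, provided their outer weights have $\ell_1$ norm at most one.

### E.2 Beyond Convex Learners

The restriction on the architecture can be traded for a change of objective. Keep the data model of Appendix E.1, with square-integrable tasks. Let $\widehat y_i$ be any prediction based on $x_1,y_1,\dots,x_i$. Define

$$\mathrm{Err}(f)=\frac1n\sum_i(\widehat y_i-f(x_i))^2,\qquad \mathcal E^\sharp_\pi=\frac{2\sigma^2}{n}\log\mathbb E\exp\Big(\frac{n\,\mathrm{Err}(f)}{2\sigma^2}\Big),$$

where $f\sim\pi$ generates the prompt. This is the risk-sensitive criterion of adaptive filtering [27].

**Proposition 3** (Arbitrary Architectures). *For every predictor and every $\nu$ with finite second moment, a prompt for $f=\mathbb E_\nu f'$ satisfies*

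$$\mathbb E\,\mathrm{Err}(f)\le\mathcal E^\sharp_\pi+\frac{2\sigma^2}{n}\mathrm{KL}(\nu\|\pi).$$

*If $\pi$ is uniform on $N\ge2$ tasks bounded by $D$, and $D\sqrt{\log N/n}\le\sigma/2$, then some predictor has $\mathcal E^\sharp_\pi\le4\sigma D\sqrt{\log N/n}$.*

This objective gives large weight to rare prompts, and we do not claim that it can be estimated efficiently.

## F Deferred Proofs

Section F.1 treats linear tasks, Section F.2 proves the results of Appendix E, and Section F.3 collects auxiliary results.

### F.1 Proofs for Linear Tasks

#### F.1.1 Supporting Results

Set

$$t=2\sqrt{\log n},\qquad\zeta=6\sigma t,\qquad\Lambda=e^{44\beta\sigma t}.$$

Then $e^{-t^2}=n^{-4}$ and $\kappa_n^2=72t\Lambda/\sqrt n$.

Let $Z=[X,\xi]$ and $b_w(v)=(w-v,\sigma)\in\mathbb R^{d+1}$, so that $y-Xv=Zb_w(v)$. For compact $T\subset V$, define

$$F_w(T)=\min_{v\in T}\ L(Zb_w(v))+R(v).$$

Minima over the empty set are $+\infty$. Let $g\in\mathbb R^{d+1}$ and $h\in\mathbb R^n$ be standard Gaussian, independent of each other and of $Z$. Put

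$$s_w(v)=\sqrt{\sigma^2+\|v-w\|^2},\qquad u_w(v)=\langle g,b_w(v)\rangle.$$

Let $\Psi(s,u)$ be the minimum of $L$ over the ball of radius $|u|$ around $sh$ if $u\ge0$, and the maximum over that ball if $u<0$. With $L^*$ the convex conjugate,

$$\Psi(s,u)=\sup_{a\in\mathbb R^n}\ \big\{s\langle a,h\rangle-u\|a\|-L^*(a)\big\}. \tag{9}$$

To see this, write $s\langle a,h\rangle-u\|a\|$ as the minimum (for $u\ge0$) or the maximum (for $u<0$) of $\langle a,z\rangle$ over the ball. Then exchange the two optimizations, using the minimax theorem when $u\ge0$. The same argument applies to any closed convex function that agrees with $L$ on the ball. By (9), $\Psi$ is jointly convex and is nonincreasing in $u$.

Define the two auxiliary objectives

$$J_w^+(v)=\Psi\big(s_w(v),u_w(v)-\zeta\big)+R(v),$$

$$J_w^-(v)=\begin{cases}\Psi\big(s_w(v),u_w(v)+\zeta\big)+R(v)&\text{if }u_w(v)+\zeta\ge0,\\+\infty&\text{otherwise.}\end{cases}$$

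Both are lower semicontinuous.

**Lemma 2** (Gaussian Comparison with Slack). *Let $T\subset V$ be compact and contained in the ball of radius $\sigma$ around $w$. Then $F_w(T)\ge\min_TJ_w^-$ with probability at least $1-3n^{-4}$. If $T$ is convex, then also $F_w(T)\le\min_TJ_w^+$ with probability at least $1-3n^{-4}$.*

*Proof.* **From distributions to a pointwise comparison.** Consider $\mathsf P$ and $\mathsf A_\omega$ from Lemma 5, with $\|b\|\le\sqrt2\sigma$ on the feasible set. Let $m$ be the smallest number with $\mathbb P(\mathsf A_0\le m)\ge n^{-4}$. Applying Lemma 5 at levels increasing to $m$ gives $\mathbb P(\mathsf P<m)\le2n^{-4}$.

By Gaussian isoperimetry, $(g,h)$ is within distance $3t$ of the set $\{\mathsf A_0\le m\}$ except with probability $e^{-(3-\sqrt2)^2t^2/2}\le n^{-4}$. Moving $(g,h)$ by $3t$ changes the auxiliary objective by at most $\|a\|\|b\|\cdot3\sqrt2\,t\le\zeta\|a\|$. So $\mathsf A_\zeta\le m$ on this event. The upper quantile is treated symmetrically, and we obtain

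$$\mathbb P(\mathsf P<\mathsf A_\zeta)\le3n^{-4},\qquad\text{and in the convex case}\quad\mathbb P(\mathsf P>\mathsf A_{-\zeta})\le3n^{-4}. \tag{10}$$

**Lower bound.** Minimize over $v\in T$ and $\|z\|\le M$, maximize over $\|a\|\le N$, and take $\psi=L(z)+R(v)-\langle a,z\rangle$. Then

$$\mathsf P=\min_{v,z}\ L(z)+R(v)+N\|Zb_w(v)-z\|,$$

$$\mathsf A_\zeta=\min_{v,z}\ L(z)+R(v)+N\big(\|s_w(v)h-z\|-u_w(v)-\zeta\big)_+.$$

Fix $(Z,g,h)$. For large $M$ we have $\mathsf P\le F_w(T)$ for all $N$. By compactness, $\lim_{N\to\infty}\mathsf A_\zeta\ge\min_TJ_w^-$. Apply (10) and Fatou's lemma, first as $N\to\infty$ and then as $M\to\infty$.

**Upper bound.** Let $L_M$ equal $L$ on $\{\|z\|\le M\}$ and $+\infty$ elsewhere. Minimize over $v\in T$, maximize over $\|a\|\le N$, and take $\psi=R(v)-L_M^*(a)$, which is continuous and convex-concave. Fix $(Z,g,h)$. For large $M$, we have $\mathsf P\to F_w(T)$ as $N\to\infty$, and (9) gives $\mathsf A_{-\zeta}\le\min_TJ_w^+$. Apply (10) and Fatou's lemma again. ∎

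The next lemma shows that a small decrease in $s$ pays for the slack in $u$.

**Lemma 3** (Trading Error for Slack). *Suppose $\kappa_n^2\le1/2$, $\|h\|_\infty\le2t$ and $\|\Pi h\|\ge\sqrt n/2$. If $u\ge0$, $s'\in[\sigma,2\sigma]$ and $s\ge s'+\sigma\kappa_n^2$, then*

$$\Psi(s',u-3\zeta)\le\Psi(s,u).$$

*Proof.* Put $u'=u-3\zeta\ge-18\sigma t$. Let $z$ attain the extremum that defines $\Psi(s',u')$, and let $a=\nabla L(z)$. If $a=0$, then $z$ is a global minimizer of $L$ and the claim holds.

Otherwise, first-order optimality on the ball gives $z=s'h-u'a/\|a\|$, for either sign of $u'$. Since $L^*(a)=\langle a,z\rangle-L(z)$, using this $a$ in (9) yields

$$\Psi(s,u)\ge\Psi(s',u')+(s-s')\langle a,h\rangle-3\zeta\|a\|. \tag{11}$$

If $u'\ge0$, the second condition in (3) shows that $|z_i|\le s'|h_i|$ at a largest coordinate of $z$. If $u'<0$, then $\|z\|_\infty\le s'\|h\|_\infty+|u'|$. In both cases $\|z\|_\infty\le22\sigma t$.

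We also have $\|\Pi z\|\ge s'\|\Pi h\|-|u'|$. The first condition in (3) now gives

$$s'\langle a,h\rangle=\langle a,z\rangle+u'\|a\|\ge\|a\|\Big(\frac{s'\|\Pi h\|}{\Lambda}-|u'|+u'\Big)\ge\|a\|\Big(\frac{s'\sqrt n}{2\Lambda}-36\sigma t\Big).$$

Because $s'\ge\sigma$ and $36t=\kappa_n^2\sqrt n/(2\Lambda)$, we get $\langle a,h\rangle\ge\|a\|\sqrt n/(4\Lambda)$. Therefore $(s-s')\langle a,h\rangle\ge18\sigma t\|a\|=3\zeta\|a\|$, and (11) completes the proof. ∎

#### F.1.2 Proof of Theorem 1

*Proof.* Put $\delta_1=\delta+\sigma\kappa_n$. From $30D\delta_1\le\rho^2$ and $\rho\le\sigma\le D$, we obtain

$$\delta_1\le\rho/30,\qquad\kappa_n\le1/30,\qquad\sigma\kappa_n^2\le\delta_1^2/\sigma. \tag{12}$$

In particular, $n>10^6$.

**Reducing to $n$ training tasks.** We use Maurey's sampling argument. Draw $n$ tasks independently according to the weights of the convex combination that is within $\gamma$ of $w$. Their average has mean squared distance at most $\gamma^2+D^2/n$ from $w$. Moreover,

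$$\frac{D}{n\delta_1}\le\frac{\sigma^2}{30n\delta_1^2}\le\frac1{30n\kappa_n^2}\le\frac1{30},$$

so $100(\gamma^2+D^2/n)\le\rho^2$. We may therefore fix $w_1,\dots,w_n\in\mathcal T$ whose average $\bar w$ satisfies $\|\bar w-w\|\le\rho/10$.

We use the subscript $j$ for $w_j$ and omit the subscript $w$. Note that $u_j(v)=u(v)+\omega_j$, where $\omega_j=\langle g,(w_j-w,0)\rangle$ does not depend on $v$.

**Using accuracy on the training tasks.** Let $B_j$ and $B_j'$ be the intersections of $V$ with the balls of radii $2\delta_1$ and $3\delta_1$ around $w_j$. By Markov's inequality, the output on task $w_j$ lies in $B_j$ with probability at least $3/4$. In particular, $B_j$ is nonempty. On that event, $F_j(B_j)=F_j(B_j')$. Consider the inequality

$$\min_{B_j}J_j^-\le\min_{B_j'}J_j^+. \tag{13}$$

It depends only on $(g,h)$, which is independent of $Z$. If it fails while $F_j(B_j)=F_j(B_j')$, then one of the two conclusions of Lemma 2 fails. So (13) fails with probability at most $\frac43\cdot6n^{-4}=8n^{-4}$.

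Let $\mathcal G$ be the event that (13) holds for all $j$, and that

$$\|h\|_\infty\le2t,\qquad\|\Pi h\|\ge\sqrt n/2,\qquad\max_j|\omega_j|\le2tD,\qquad\Big|\frac1n\sum_j\omega_j\Big|\le2t\sigma.$$

Gaussian and chi-squared tail bounds give $\mathbb P(\mathcal G^c)\le9n^{-3}$. We work on $\mathcal G$ and let $v_j$ minimize $J_j^-$ over $B_j$. By (13), $J_j^-(v_j)$ is finite, so $u_j(v_j)+\zeta\ge0$.

Let $S$ and $B$ be the intersections of $V$ with the sphere and the ball of radius $\rho$ around $w$. The average $\bar v$ of the $v_j$ lies in $V$ and satisfies

$$\|\bar v-w\|\le2\delta_1+\rho/10\le\rho/5.$$

Fix $v\in S$ with $J^-(v)<\infty$. Since $\sqrt{1+x}\ge1+0.4x$ on $[0,1]$,

$$s(v)\ge\sigma+0.4\rho^2/\sigma. \tag{14}$$

**First exchange.** We show that $J_j^-(v_j)\le J^-(v)$ for every $j$. Let $\theta=\delta_1/(2D)$ and $v_j'=(1-\theta)v_j+\theta v$. Then $\|v_j'-w_j\|\le2\delta_1+\theta(\rho+D)\le3\delta_1$. Hence $v_j'\in B_j'$ and

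$$s_j(v_j')\le\sigma+4.5\,\delta_1^2/\sigma.$$

Define

$$\tilde s=(1-\theta)s_j(v_j)+\theta s(v),\qquad\tilde u=(1-\theta)\big(u_j(v_j)+\zeta\big)+\theta\big(u(v)+\zeta\big)\ge0.$$

By (14) and (12),

$$\tilde s\ge\sigma+0.4\,\theta\rho^2/\sigma\ge\sigma+6\delta_1^2/\sigma\ge s_j(v_j')+\sigma\kappa_n^2.$$

Since $u_j$ is affine and $\theta|\omega_j|\le t\delta_1\le\zeta$,

$$u_j(v_j')-\zeta=\tilde u-2\zeta+\theta\omega_j\ge\tilde u-3\zeta.$$

Apply (13), then monotonicity in $u$ with Lemma 3, and then convexity of $\Psi$ and $R$:

$$J_j^-(v_j)\le J_j^+(v_j')\le\Psi(\tilde s,\tilde u)+R(v_j')\le(1-\theta)J_j^-(v_j)+\theta J^-(v).$$

Rearranging gives

$$J_j^-(v_j)\le J^-(v). \tag{15}$$

**Second exchange.** Let $v'=(v+\bar v)/2$. Then $\|v'-w\|\le0.6\rho$, so $v'\in B$ and $s(v')\le\sigma+0.18\rho^2/\sigma$. Now define

$$\tilde s=\frac{s(v)}2+\frac1{2n}\sum_js_j(v_j),\qquad\tilde u=\frac{u(v)+\zeta}2+\frac1{2n}\sum_j\big(u_j(v_j)+\zeta\big)\ge0.$$

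By (14) and (12), $\tilde s\ge\sigma+0.2\rho^2/\sigma\ge s(v')+\sigma\kappa_n^2$. Also,

$$u(v')-\zeta=\tilde u-2\zeta-\frac1{2n}\sum_j\omega_j\ge\tilde u-3\zeta.$$

Lemma 3, convexity and (15) give

$$J^+(v')\le\Psi(\tilde s,\tilde u)+R(v')<\frac12J^-(v)+\frac1{2n}\sum_jJ_j^-(v_j)\le J^-(v).$$

The middle inequality is strict because $R$ is strictly convex and $v\ne\bar v$.

**Returning to the test prompt.** We have shown that $\min_BJ^+<\min_SJ^-$ on $\mathcal G$. This also holds when the right side is infinite, since $\bar v\in B$. By Lemma 2, $F(B)<F(S)$ with probability at least $1-9n^{-3}-6n^{-4}\ge1-n^{-2}$.

On this event, suppose that $\|\widehat w-w\|>\rho$. The segment from the minimizer over $B$ to $\widehat w$ meets $S$. By convexity, the objective (2) at the meeting point is at most $F(B)$, which is a contradiction. ∎

#### F.1.3 Proof of Proposition 1

*Proof.* (i) Given the inputs, the squared error of an affine predictor is quadratic in $(w,\xi)$. Its risk therefore depends only on the mean and covariance of $w$. Both laws are centered and isotropic on the span, with total variances $1$ and $\|\alpha\|^2$. Replace each by the Gaussian law with the same covariance.

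The intersection of the span with $\ker X$ has dimension at least $Kr-n$. Given the inputs, the component of $w$ in this intersection is independent of the labels and of the other component. It contributes its full variance to the risk.

(ii) The posterior mean is $pm_1+(1-p)m_2$ for some random $p\in[0,1]$, where

$$m_k=U_k\big(U_k^\top X^\top XU_k+r\sigma^2I_r\big)^{-1}U_k^\top X^\top y\ \longrightarrow\ w_k\quad\text{almost surely}.$$

Its squared error is thus at least $\min_p\{(1-p)^2\|w_1\|^2+p^2\|w_2\|^2\}-o(1)$. The minimum is the stated value, and Fatou's lemma completes the proof. ∎

#### F.1.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\delta^5=M(B\mathcal E_\pi/p)^2$ and $\mathcal T=\{x:\|x\|\le M,\ \mathcal E(x)\le\delta^2\}$. Define

$$\Gamma=2M\,\mathbb P\big(\mathcal E(w')>\delta^2\mid w\big)+2\,\mathbb E\big[\|w'\|\mathbf 1\{\|w'\|>M\}\mid w\big].$$

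By Markov's inequality, with probability at least $1-p$,

$$\Gamma\le\gamma:=\frac{2B}{p}\Big(\frac{M\mathcal E_\pi}{\delta^2}+T_M\Big),$$

where the first term is omitted if $\mathcal E_\pi=0$. Our choice of $\delta$ gives $\gamma^2\le8M\delta+8(BT_M/p)^2$. For large $C$, it follows that

$$90M(\delta+\sigma\kappa_n)+100\gamma^2\le\rho^2\le M^2.$$

Fix $w$ with $\Gamma\le\gamma$. Then $\mathbb P(w'\notin\mathcal T\mid w)\le\Gamma/(2M)<1$. So $w^*=\mathbb E[w'\mid w,\ w'\in\mathcal T]$ is defined and lies in $\operatorname{conv}\mathcal T$. Moreover,

$$\|w-w^*\|=\big\|\mathbb E[(w'-w^*)\mathbf 1\{w'\notin\mathcal T\}\mid w]\big\|\le\Gamma.$$

Every point of $\mathcal T$ is within $2M+\gamma\le3M$ of $w$. Apply Theorem 1 with $D=3M$. ∎

*Proof of Corollary 1.* Fix $\gamma\in(0,\sigma/20)$. The task $w$ is within $\gamma/2$ of a convex combination of finitely many points of the support. The balls of radius $\gamma/2$ around these points all have $\pi$-measure at least some $m>0$. Each therefore contains a task with $\mathcal E\le\mathcal E_\pi/m$.

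Apply Theorem 1 to these tasks, with $D$ independent of $n$. The bound (4) tends to $100\gamma^2$, and $\gamma$ is arbitrary. Finally, the convex hull of a finite union of subspaces is their span. ∎

#### F.1.5 Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Part (i) follows by averaging Lemma 4 over $\pi$.

For (ii), let $w'=\operatorname{sign}(\alpha_k)U_{\tau(k)}z_k$ with probability $|\alpha_k|$. With the remaining probability, let $w'$ be an independent draw from $\pi$. Then $w'\sim\pi$ and $\mathbb E[w'\mid w]=w$, so (8) holds with $B=1$.

Take $M=\sigma+1+2\sqrt{\log n}$. Gaussian concentration gives $\pi(\|w'\|>M)\le n^{-2}$, so $T_M\le1/n$ by Cauchy–Schwarz. Substitute these values into Theorem 2. For large $C_\sigma$, the proviso forces $pn\ge1$, so the term $(pn)^{-2}$ is absorbed into the first term. ∎

*Proof of Proposition 2.* The first claim is Lemma 4 with $r=1$ and $K=d$. The second follows from the standard argument for the $\ell_1$ ball [21].

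Let $k=\lceil An^{(1-a)/2}\rceil$ for a large constant $A$. By the sparse Varshamov–Gilbert bound, there are at least $e^{ck\log(d/k)}$ sets $S\subset[d]$ of size $k$ whose pairwise symmetric differences have size at least $k/2$. The vectors $\mathbf 1_S/k$ lie in $\operatorname{conv}\mathcal T$, and their squared distances lie in $[1/(2k),2/k]$.

The Kullback–Leibler divergence between two of the corresponding prompt laws is at most $n/k\le kn^a/A^2$, while $\log(d/k)\ge n^a/2$. By Fano's inequality, every estimator has squared error at least $1/(8k)$ with probability at least $1/2$ on one of these tasks. ∎

### F.2 Proofs of the Additional Results

#### F.2.1 Proof of Theorem 4

*Proof.* Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and write $R(h_q)$ for $R(q)$. Use the same inputs and noise for all tasks. Let $\widehat f'$ be the output on task $f'$. Put $e'=\widehat f'-f'$, $e=\widehat f-f$ and $\bar e=\mathbb E_\nu e'$. First-order optimality gives, for every feasible $h$,

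$$R(h)-R(\widehat f')\ge\langle\sigma\xi-e',h-\widehat f'\rangle_n,\qquad R(h)-R(\widehat f)\ge\langle\sigma\xi-e,h-\widehat f\rangle_n. \tag{16}$$

**Bounding the error on the prompt.** Take $h=\widehat f$ in the first inequality and $h=\widehat f'$ in the second, and add them. This gives $\langle e,\widehat f-\widehat f'\rangle_n\le2D\|e'\|_n$. Since $\mathbb E_\nu(\widehat f-\widehat f')=e-\bar e$ and $\|e\|_n\le2D$, averaging yields $\mathbb E\|e\|_n^2\le4D\delta$.

**Bounding the regularizer.** Let $R_0=\mathbb E\,R(\widehat f')$, averaged also over $\nu$. The second inequality in (16), with $h=\widehat f'$, and the bound $\delta\le2D$ give

$$\mathbb E\,R(\widehat f)-R_0\le\mathbb E\langle\sigma\xi-e,e-\bar e\rangle_n\le\sigma\big(2\sqrt{D\delta}+\delta\big)+\delta^2/4\le4\sigma\sqrt{D\delta}+D\delta.$$

The first inequality in (16), together with $\mathbb E\langle\xi,f'\rangle_n=0$, gives

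$$\mathbb E\sup_h\big[\sigma\langle\xi,h\rangle_n-R(h)\big]\le(\sigma+2D)\delta-R_0.$$

**Passing to a fresh input.** Let $P$ and $P_n$ denote population and empirical averages. Let $\varepsilon_i$ be independent signs, and put $A=\sqrt{2\pi}/\sigma$.

We use the contraction inequality with an offset [26]. It states that for 1-Lipschitz $\chi_i$ and any function $G$,

$$\mathbb E\sup_h\Big[G(h)+\sum_i\varepsilon_i\chi_i(h(x_i))\Big]\le\mathbb E\sup_h\Big[G(h)+\sum_i\varepsilon_ih(x_i)\Big].$$

Symmetrization, contraction, and Jensen's inequality with $\mathbb E|\xi_i|=\sqrt{2/\pi}$ give

$$\mathbb E\sup_h\big[(P-P_n)|h-f|-AR(h)\big]\le\mathbb E\sup_h\big[2\langle\varepsilon,h\rangle_n-AR(h)\big]\le A\,\mathbb E\sup_h\big[\sigma\langle\xi,h\rangle_n-R(h)\big].$$

Evaluate the left side at $h=\widehat f$ and combine the three bounds:

$$\mathbb E\,P|\widehat f-f|\le2\sqrt{D\delta}+A\big(\sigma\delta+3D\delta+4\sigma\sqrt{D\delta}\big).$$

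The claim follows from $\delta\le\sqrt{2D\delta}$. ∎

#### F.2.2 Proof of Proposition 3

*Proof.* Let $\mathbb P$ be the joint law of a training task $f'\sim\pi$ and its prompt. Under $\mathbb Q$, draw $f'\sim\nu$ independently of a prompt for $f$. With $\Delta=\mathbb E_\nu\|f'-f\|_{L^2}^2$,

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathrm{KL}(\nu\|\pi)+\frac{n\Delta}{2\sigma^2},\qquad\mathbb E_{\mathbb Q}\mathrm{Err}(f')=\mathbb E_{\mathbb Q}\mathrm{Err}(f)+\Delta.$$

Apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb Q}G\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^G$ to $G=n\,\mathrm{Err}(f')/(2\sigma^2)$. The two terms in $\Delta$ cancel, which proves the first claim.

For the second claim, put $\varepsilon_i=(y_i-\widehat y_i)/\sigma$. Let $\widehat y_i$ be the average of the values $f_k(x_i)$ under weights proportional to $\exp\big(\eta\sum_{j<i}\varepsilon_jf_k(x_j)\big)$. Hoeffding's lemma gives the usual bound for exponential weights:

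$$\sum_i\varepsilon_i\big(f_k(x_i)-\widehat y_i\big)\le\frac{\log N}{\eta}+\frac{\eta D^2}{2}\sum_i\varepsilon_i^2.$$

We also have the identity

$$\frac{(\widehat y_i-f_k(x_i))^2-(y_i-f_k(x_i))^2}{2\sigma^2}=-\frac{\varepsilon_i^2}{2}+\frac{\varepsilon_i(f_k(x_i)-\widehat y_i)}{\sigma}.$$

After the triangular change of variables $y\mapsto\varepsilon$, the exponential moment in $\mathcal E^\sharp_\pi$ is therefore at most $N^{1/(\eta\sigma)}(1-\eta D^2/\sigma)^{-n/2}$. Take $\eta=D^{-1}\sqrt{\log N/n}$, and use $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/2$. ∎

### F.3 Auxiliary Results

#### F.3.1 Properties of the Looped Model

*Proof of Lemma 1.* Let

$$L(z)=\frac{c_0}{2n}\|z\|^2+\sum_{k=1}^H\frac{c_k}{\beta_k^2}\Big(\log\sum_ie^{\beta_kz_i}-\frac{\beta_k}{n}\mathbf 1^\top z\Big),\qquad Q(q)=\Phi(Wq+b)+\frac\mu2\|q\|^2.$$

The update (5) is a gradient step on the strongly convex function $L(y-XE^\top q)+Q(q)$. Its only fixed point is the minimizer. Hence $\widehat w$ satisfies (2) with $V=\operatorname{range}(E^\top)$ and $R(v)=\min\{Q(q):E^\top q=v\}$. This $R$ is finite and strongly convex on the subspace $V$, and so it is continuous there.

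Both conditions in (3) are preserved by nonnegative combinations, and both hold for $\|z\|^2$. It remains to check one softmax head, whose gradient is $a=(\mathrm{softmax}(\beta_kz)-\mathbf 1/n)/\beta_k$.

The entries of $a$ sum to zero. By the mean value theorem, $a_i-a_j=m_{ij}(z_i-z_j)$, where all $m_{ij}$ lie in $[m,\,e^{2\beta\|z\|_\infty}m]$ for some $m>0$. Therefore

$$\langle a,z\rangle=\frac1{2n}\sum_{i,j}(a_i-a_j)(z_i-z_j)\ge m\|\Pi z\|^2,\qquad\|a\|\le e^{2\beta\|z\|_\infty}m\|\Pi z\|.$$

This gives the first condition. The vectors $a$ and $z$ are ordered in the same way, so $a_i\ge0$ where $z$ is largest and $a_i\le0$ where $z$ is smallest. This gives the second. ∎

**Lemma 4** (Weights with Small Pre-Training Loss). *Under the assumptions of Theorem 3, there are weights of (5), using only the linear head, such that $\mathcal E(w)\le C_\sigma(1+\|w\|^4)\ell/n$ for every $w$ in the union of the subspaces.*

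*Proof.* We realize a smoothed group Lasso and follow its standard analysis. Write $q=(q_1,\dots,q_K)$, and take $E^\top q=\sum_kU_kq_k$, $c_0=1$, $W=I$ and $b=0$. Set

$$\lambda=C\sigma\sqrt{\ell/n},\qquad\mu=\lambda^2,\qquad\Phi(q)=\lambda\sum_k\sqrt{(\lambda/K)^2+\|q_k\|^2}.$$

The activation is a scaled blockwise RMS normalization.

Suppose without loss of generality that $w=U_1z$, and let $q$ be the fixed point. Put $e=\widehat w-w$, $N=\sum_{k\ne1}\|q_k\|$ and $\Delta=\|q_1-z\|$. Applying $U_1^\top$ to $e$ gives $\Delta\le\|e\|+N/2$. Comparing the objective at $q$ with its value at $(z,0,\dots,0)$ gives

$$\frac{\|\sigma\xi-Xe\|^2}{2n}+\lambda\sum_k\|q_k\|\le\frac{\sigma^2\|\xi\|^2}{2n}+\lambda\|w\|+\lambda\vartheta,\qquad\vartheta=\lambda\big(1+\|w\|^2/2\big). \tag{17}$$

**The good event.** With probability at least $1-n^{-4}$, two bounds hold.

First, $\max_k\sigma\|U_k^\top X^\top\xi\|/n\le\lambda/6$. This follows from Gaussian concentration, conditionally on $\xi$, and a union bound.

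Second, $\|Xv\|\ge\sqrt n/2$ for every unit vector $v=\sum_kU_kp_k$ with $\sum_k\|p_k\|\le15$. Indeed, Gordon's inequality [22] states that on a set of unit vectors with Gaussian width $\omega$, we have $\inf\|Xv\|\ge\sqrt{n-1}-\omega-x$ with probability at least $1-e^{-x^2/2}$. Here $\omega\le15(\sqrt r+\sqrt{2\log K})$ and $n\ge C\ell$.

On this event, (17) gives

$$\frac{\|Xe\|^2}{2n}\le\frac\lambda6(\Delta+N)+\lambda(\Delta-N)+\lambda\vartheta\le\frac76\lambda\|e\|-\frac{\lambda N}4+\lambda\vartheta.$$

If $\|e\|\ge\vartheta$, then $N\le9\|e\|$ and $\Delta+N\le15\|e\|$. The second bound then gives $\|e\|^2/8\le\frac{13}6\lambda\|e\|$. So in all cases $\|e\|\le\max\{\vartheta,18\lambda\}$.

**The complementary event.** By (17) and $\sigma^2\le n\lambda^2$, we always have $\|e\|\le2\|w\|+\lambda\|\xi\|^2+\vartheta$. By Cauchy–Schwarz, the complement of the good event contributes at most $Cn^{-2}(\|w\|^2+\lambda^2n^2+\vartheta^2)$ to $\mathcal E(w)$. Adding the two contributions completes the proof. ∎

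#### F.3.2 The Gaussian Min-Max Theorem

**Lemma 5** (Convex Gaussian Min-Max Theorem [22, 23]). *Let $Z,g,h$ have independent standard Gaussian entries. Let $(b,z)$ and $a$ range over nonempty compact sets, and let $\psi$ be continuous. Define*

$$\mathsf P=\min_{(b,z)}\max_a\ a^\top Zb+\psi(b,z,a),$$

$$\mathsf A_\omega=\min_{(b,z)}\max_a\ \|b\|\langle a,h\rangle-\|a\|\big(\langle g,b\rangle+\omega\big)+\psi(b,z,a).$$

*Then $\mathbb P(\mathsf P<m)\le2\,\mathbb P(\mathsf A_0\le m)$ for all $m\in\mathbb R$. If the sets are convex and $\psi$ is convex in $(b,z)$ and concave in $a$, then also $\mathbb P(\mathsf P>m)\le2\,\mathbb P(\mathsf A_0\ge m)$.*

The statement in [23] has no variable $z$. The form above follows by applying it to the vector $(b,\epsilon z)$ and letting $\epsilon\to0$.
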